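\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tv}{\tilde{v}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\bf \large Sharp Regret Bounds for Line-of-Sight Learning Algorithms:\\ A Fourth-Moment Threshold for C-Adam}

\vspace{1cm}
{\bf ABSTRACT}
\end{center}
C-Adam replaces the maximum in AMSGrad by a ``line of sight'' convex combination. This paper determines how far its data-dependent regret bound can be improved by tuning. The denominator of C-Adam is shown to be equivalent to an $\ell_4$-norm of the largest past gradients. On an interval, over all step size and momentum schedules fixed in advance, the best worst-case ratio of the regret to $\lVert g_{1:T}\rVert_2$ has exact order $\max\{T^{1/8},((1-\beta_2)T)^{1/4}\}$, where $\beta_2$ is constant in time and may depend on the horizon $T$. For tuned AMSGrad this ratio is bounded. Matching bounds are proved for every gradient moment $p\geq2$ and for a family of line-of-sight weights. Tuned C-Adam has $O(\sqrt T)$ regret per unit of empirical $p$-th moment exactly when $p\geq4$. Under martingale-difference noise with finite variance and unknown scale, and with momentum bounded away from one, the best rate for its averaged iterate is $\Theta(T^{-3/8})$, against $T^{-1/2}$ for AMSGrad.

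\section{Introduction}\label{introduction}
Adaptive optimizers are meant to perform well without being told how large the gradients will be. The model guarantee is that of AdaGrad \cite{duchi,mcmahan}, whose regret is at most a constant times the diameter of the domain times $\sum_i\lVert g_{1:T,i}\rVert_2$. In stochastic convex optimization this gives the optimal rate $T^{-1/2}$ whenever the gradients have a bounded second moment, even an unknown one.

Adam \cite{kingma} replaces the sum of squared gradients by a moving average, and it can have linear regret. AMSGrad \cite{reddi} repairs this with a running maximum, and its analysis was extended to constant momentum in \cite{alacaoglu}. With the long memory $\beta_2=1-1/T$, a moving average behaves like the sum in AdaGrad \cite{defossez}, so AMSGrad can be tuned to recover the guarantee above.

C-Adam was proposed by Kumari, Shyam Kumar and Sushmitha \cite{cadam} as a less cautious alternative. When the moving average exceeds the stored value, C-Adam moves only part of the way towards it. The regret bound in \cite[Theorem 3.5]{cadam} has a term of order $\sqrt{\log T}\sum_i\lVert g_{1:T,i}\rVert_2$, a term of order $\sqrt T\sum_i\tv_{T,i}^{1/2}$, and a term that calls for decaying momentum. It contains a trajectory-dependent factor $\lambda_\infty$, and it assumes that the same branch of the update is taken at every iteration \cite[Remark 3.6]{cadam}. One may ask whether a better analysis, or a better tuning, would give C-Adam the guarantee of AdaGrad.

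We show that the answer is no, and we find the exact loss. The weight chosen in \cite{cadam} makes the increment of the second moment quadratic in the excess of $g_t^2$. As a result, C-Adam accumulates fourth powers of the gradients. With schedules fixed in advance and a constant $\beta_2$, all allowed to depend on $T$, the best bound in terms of $\lVert g_{1:T}\rVert_2$ on an interval is
\[
R_T=\Theta\big(T^{1/8}\lVert g_{1:T}\rVert_2\big).
\]
The lower bound covers every input of the algorithm, including non-monotone step sizes and momentum arbitrarily close to one. The upper bound allows constant momentum and any mixture of the two branches, and it does not involve $\lambda_\infty$. A polynomial loss also occurs when the weight is raised to any other positive power.

The closest lower bounds that we know concern other optimizers and restricted step sizes. Yang et al.\ \cite[Theorem 4]{yang} showed that the norm version of AMSGrad, with steps proportional to $t^{-1/2}$, can converge at an arbitrarily slow polynomial rate under finite variance. Kim \cite{kim} showed that the memory of Adam slows it down under finite variance when the steps lie below a given envelope. Both use rare large gradients to inflate the denominator, and we use this idea too. Such an example alone can be defeated by larger steps, so the main work here is to rule out all schedules at once. Normalization by higher powers of the gradients was mentioned in \cite{kingma} and studied by Daley and Amato \cite{daley}, who report experimental gains. We know of no earlier connection between it and C-Adam, nor of a published lower bound for C-Adam.

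Section \ref{prelim} fixes the notation. Section \ref{math} identifies the second moment of C-Adam and proves the matching regret bounds. Section \ref{stoch} gives stochastic examples, for momentum bounded away from one and gradients of unknown scale. They show that the same exponents occur for a fixed linear objective with martingale-difference noise. For non-increasing steps, they also give a weaker polynomial loss under i.i.d.\ noise. Section \ref{conclusion} describes what is left open.

\section{Preliminaries}\label{prelim}
Let $\Omega\subset\mathbb{R}^d$ be compact and convex, with $\ell_\infty$-diameter $D>0$. In round $t$ the algorithm plays $x_t\in\Omega$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. The regret is $R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\Omega}\sum_{t=1}^Tf_t(x)$. Operations on vectors are entrywise. For a positive vector $h$ we write $\lVert x\rVert_h^2=\sum_ih_ix_i^2$, and $\Pi_{\Omega,h}$ is the projection in this norm.

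For a real sequence $g_{1:t}=(g_1,\dots,g_t)$, let $\lVert g_{1:t}\rVert_{q,k}$ be the $\ell_q$-norm of its $k$ entries of largest absolute value (of all entries if $t\leq k$). For $2\leq p<\infty$, the empirical $p$-th moment is
\[
\sigma_p(g_{1:T})=\Big(\frac1T\sum_{t=1}^T|g_t|^p\Big)^{1/p}.
\]
We use three classical facts about finitely many independent uniform signs.
\begin{enumerate}[(F1)]
\item If $E_1,\dots,E_N$ are increasing events, then $\Prb(\bigcap_iE_i)\geq\prod_i\Prb(E_i)$ (Harris \cite{harris}).
\item If $Y_1,\dots,Y_N$ are non-decreasing functions of the signs with mean zero, and $S_i=Y_1+\dots+Y_i$, then $\E[(\max_iS_i)^2]\leq\E S_N^2$ (Newman and Wright \cite[Theorem 2]{newman}).
\item If $Z$ is a linear form in the signs with variance $s^2$, then $\Prb(Z\geq s/2)\geq3/32$ and $\E|Z|\geq s/\sqrt3$. These follow from symmetry and $\E Z^4\leq3s^4$, by the Paley--Zygmund and H\"older inequalities.
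\end{enumerate}

\section{Revisiting the Regret of C-Adam: The Fourth-Moment Threshold}\label{math}
We place C-Adam in a family indexed by a real number $q\geq2$ (Algorithm \ref{algo}). All inputs are fixed before the losses are chosen, and they may depend on $T$.

\begin{algorithm}[H]
\caption{Line-of-sight method of order $q$ (C-Adam is $q=4$)}
\label{algo}
\begin{algorithmic}[1]
\Require $x_1\in\Omega$, step sizes $\alpha_t\geq0$, $\beta_{1t}\in[0,1]$, $\beta_2\in[0,1)$, $\epsilon\geq0$
\State $m_0=0$, $\tv_0=0$
\For{$t=1$ to $T$}
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
\State $v_t=\beta_2\tv_{t-1}+(1-\beta_2)g_t^2$
\State $\lambda=1-(1-\tv_{t-1}/v_t)^{q/2-1}$ where $v_t>\tv_{t-1}$, and $\lambda=1$ elsewhere
\State $\tv_t=\lambda\tv_{t-1}+(1-\lambda)v_t$, \quad $h_t=\sqrt{\tv_t+\epsilon}$
\State $x_{t+1}=\Pi_{\Omega,h_t}(x_t-\alpha_tm_t/h_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

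For $q=4$ we get $\lambda=\tv_{t-1}/\max(\tv_{t-1},v_t)$, which is C-Adam. For $q=2$ we get the hard maximum, which is the form of AMSGrad printed in \cite[Algorithm 2]{cadam}. We include $\epsilon$ in the metric of the projection, which makes no difference on a box. We use $\epsilon=0$ only when $d=1$, and then no step is taken before the first non-zero gradient. Put
\[
\theta=1-\beta_2,\qquad k=\min\{T,\lceil\theta^{-q/2}\rceil\}.
\]
In this section $c$ and $C$ denote positive constants that depend only on $q$.

The first lemma shows that, up to constants, $\tv_t$ does not depend on the order in which the gradients arrive.

\begin{lem}\label{law}
In each coordinate, $\tv_t$ is non-decreasing, $\tv_t\geq2^{-q/2}\theta\max_{s\leq t}g_s^2$, and
\[
c\sqrt\theta\,\lVert g_{1:t}\rVert_{q,k}\leq\sqrt{\tv_t}\leq(1+q/2)^{1/q}\sqrt\theta\,\lVert g_{1:t}\rVert_{q,k}\qquad(t\leq T).
\]
\end{lem}
\begin{proof}
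Write $n=q/2$, $u_t=\tv_t$ and $y_t=g_t^2$.

\textit{Case 1:} $y_t\leq u_{t-1}$. Then $u_t=u_{t-1}\geq y_t$.

\textit{Case 2:} $y_t>u_{t-1}$. Put $r=1-u_{t-1}/v_t\in(0,1]$. Then $rv_t=\theta(y_t-u_{t-1})$ and $u_t-u_{t-1}=r^nv_t$. Moreover,
\[
y_t\geq v_t\geq u_t\geq\max\{1-r,r^n\}v_t\geq2^{-n}v_t\geq2^{-n}\theta y_t.
\]

This proves the first two claims, and it shows that $u_t\leq\max\{u_{t-1},y_t\}$. The difference $u_t^n-u_{t-1}^n$ lies between $u_t^{n-1}(u_t-u_{t-1})$ and $n$ times this quantity. Hence, in both cases,
\begin{equation}\label{increment}
c_0\theta^n(y_t-u_{t-1})_+^n\leq u_t^n-u_{t-1}^n\leq n\theta^ny_t^n,\qquad c_0=2^{-n(n-1)}.
\end{equation}
Replacing $k$ by $\lceil\theta^{-n}\rceil$ does not change the norm, so assume $1\leq k\theta^n\leq2$. Let $I$ index the $\min\{k,t\}$ largest of $y_1,\dots,y_t$, and let $S=\sum_{s\in I}y_s^n=\lVert g_{1:t}\rVert_{q,k}^q$. By convexity, monotonicity of $u$ and \eqref{increment},
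\[
\theta^nS\leq2^{n-1}\theta^n\Big(\sum_{s\in I}(y_s-u_t)_+^n+ku_t^n\Big)\leq2^{n-1}(c_0^{-1}+2)u_t^n.
\]
For the other direction, put $z=(S/k)^{1/n}$. If $s\leq t$ is not in $I$, then $y_s\leq z$, so $\max\{u_s,z\}=\max\{u_{s-1},z\}$. If $s\in I$, the $n$-th power of this maximum grows by at most $n\theta^ny_s^n$. Thus $u_t^n\leq z^n+n\theta^nS\leq(1+n)\theta^nS$.
\end{proof}

\begin{rem}
For C-Adam with $\beta_2=0.999$ and $T\leq10^6$ we have $k=T$, so $\sqrt{\tv_t}$ is comparable to $\sqrt\theta\,(\sum_{s\leq t}g_s^4)^{1/4}$. This range includes the iteration counts reported for MNIST and CIFAR-10 in \cite{cadam}.
\end{rem}

The next lemma is the argument of Alacaoglu et al.\ \cite{alacaoglu}, written for a constant step size.

\begin{lem}\label{template}
Let $\alpha_t=\alpha>0$ and $\beta_{1t}=\beta_1<1$. For any positive, entrywise non-decreasing denominators $h_t$,
\[
(1-\beta_1)R_T\leq\frac{D^2}{2\alpha}\sum_{i=1}^dh_{T,i}+\alpha\sum_{i=1}^d\sum_{t=1}^T\frac{g_{t,i}^2}{h_{t,i}}.
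\]
\end{lem}
\begin{proof}
Fix $x\in\Omega$, and put $H=\sum_ih_{T,i}$ and $Q_t=\sum_im_{t,i}^2/h_{t,i}$. Summation by parts gives
\[
\sum_t\langle g_t,x_t-x\rangle=\sum_t\langle m_t,x_t-x\rangle+\frac{\beta_1}{1-\beta_1}\Big(\langle m_T,x_T-x\rangle+\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle\Big).
\]
The projection is non-expansive, so $2\alpha\langle m_t,x_t-x\rangle\leq\lVert x_t-x\rVert_{h_t}^2-\lVert x_{t+1}-x\rVert_{h_t}^2+\alpha^2Q_t$. Hence the first sum on the right is at most $D^2H/(2\alpha)+\frac\alpha2\sum_tQ_t$. Non-expansiveness also gives $\langle m_t,x_t-x_{t+1}\rangle\leq\alpha Q_t$, and Young's inequality gives $\langle m_T,x_T-x\rangle\leq\alpha Q_T+D^2H/(4\alpha)$. Finally, $m_t^2\leq(1-\beta_1)\sum_{s\leq t}\beta_1^{t-s}g_s^2$ and $h_t$ is non-decreasing, so $\sum_tQ_t\leq\sum_{i,s}g_{s,i}^2/h_{s,i}$.
\end{proof}

For the lower bound we take $\Omega=[-1,1]$ and $f_t(x)=g_tx$. All sequences with $g_t\in\{-1,1\}$ produce the same denominators, which we denote by $h_t^\circ$. Put $\eta_t=\alpha_t/h_t^\circ$ and
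\[
K(t,s)=(1-\beta_{1s})\sum_{i=s}^{t-1}\eta_i\prod_{l=s+1}^i\beta_{1l}.
\]
This would be the coefficient of $-g_s$ in $x_t$ if there were no projection. It is non-negative, non-decreasing in $t$, and zero for $t\leq s$. We now show that large coefficients prevent the projected iterate from staying near $0$, whatever the schedules are.

\begin{lem}\label{anti}
Let $1\leq a<t\leq T$ and $\sum_{s=a}^{t-1}K(t,s)^2\geq16$. Start from any $x_a\in[-1,1]$ and $m_{a-1}\in\mathbb{R}$, use the denominators $h^\circ$, and let $g_a,\dots,g_{t-1}$ be independent uniform signs. Then $\Prb(|x_t|\geq1/8)\geq1/400$.
\end{lem}
\begin{proof}
By reflection, assume $m_{a-1}\leq0$. Replacing $m_{a-1}$ by $0$ can only decrease $x_t$. It is therefore enough to prove $\Prb(x_t\geq1/8)\geq1/400$ when $m_{a-1}=0$.

Let $y_a,\dots,y_t$ be the trajectory driven by the same signs from $y_a=0$. Put $Z_i=-\sum_{l=i}^{t-1}\eta_lm_l$, and let $s_i$ be its standard deviation. Then $s_a\geq4$ and $s_t=0$. Let $b$ be the largest index with $s_b\geq1/4$, and consider the events
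\[
E_1=\{Z_a\geq2\},\quad E_2=\{Z_b\geq\tfrac18\},\quad E_3=\{y_b\geq0\},\quad E_4=\{Z_i\geq-\tfrac12\text{ for }b<i\leq t\}.
\]
All four are increasing in $(-g_a,\dots,-g_{t-1})$. By (F3), the first two have probability at least $3/32$. By symmetry, $\Prb(E_3)\geq1/2$. Applying (F2) to $\eta_{t-1}m_{t-1},\dots,\eta_{b+1}m_{b+1}$ gives $\Prb(E_4^c)\leq4s_{b+1}^2<1/4$. By (F1), the four events hold together with probability at least $27/8192>1/400$. Suppose that they do.

A trajectory that is below $1$ at times $i+1,\dots,t$ is never projected downwards in these steps, so it gains at least $Z_i$ between times $i$ and $t$. By $E_1$, we must then have $x_i=1\geq y_i$ for some $a<i\leq t$. The updates preserve order, so $x_t\geq y_t$. If $y_i<1$ for all $b<i\leq t$, then $y_t\geq y_b+Z_b\geq1/8$. Otherwise let $i$ be the last index with $y_i=1$. Then $y_t\geq1+Z_i\geq1/2$.
\end{proof}

\begin{lem}\label{dense}
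Let $2\leq L\leq T/2$ be an integer, and suppose that $\sum_{s=t-L}^{t-1}K(t,s)^2\geq16$ for all $T/2<t\leq T$. Then some sequence in $\{-1,1\}^T$ gives $R_T\geq cT/\sqrt L$.
\end{lem}
\begin{proof}
Put $\mu=L^{-1/2}$. Draw $g_s\in\{-1,1\}$ with conditional mean $\mu$ if $x_s\geq0$, and $-\mu$ otherwise. Comparing with the point $0$ gives $\E R_T\geq\mu\sum_t\E|x_t|$.

Fix $t>T/2$ and condition on the rounds before $t-L$. Let $P$ be the law of the next $L$ signs, and let $U$ be the uniform law. Each round multiplies the second moment of the likelihood ratio by $\frac1{2(1+\mu)}+\frac1{2(1-\mu)}$. Hence $\E_P[(dU/dP)^2]=(1-1/L)^{-L}\leq4$. By the Cauchy--Schwarz inequality, $P(E)\geq U(E)^2/4$ for every event $E$. Lemma \ref{anti} now gives $\E|x_t|\geq c$, so $\E R_T\geq c\mu T/2$. The algorithm is deterministic, so some fixed sequence has at least this regret.
\end{proof}

\begin{thm}\label{main}
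Let $q\geq2$, $2\leq p<\infty$, $T\geq1$ and $\beta_2\in[0,1)$, and put
\[
\kappa=T^{1/p}\,k^{-1/\max\{p,q\}}.
\]
\begin{enumerate}[(a)]
\item Let $\beta_{1t}=\beta_1<1$ and $\alpha_t=\alpha=D\sqrt\theta\,k^{1/q}\sqrt{\kappa/T}$. Assume $\epsilon>0$ or $d=1$. For all convex losses, Algorithm \ref{algo} satisfies
\[
R_T\leq\frac{CD}{1-\beta_1}\sqrt{T\kappa}\,\sum_{i=1}^d\sigma_p(g_{1:T,i})+\frac{dD^2\sqrt\epsilon}{2\alpha(1-\beta_1)}.
\]
\item Let $\Omega=[-1,1]$. For every $x_1$, every $\epsilon\geq0$ and all sequences $\alpha_t\geq0$, $\beta_{1t}\in[0,1]$, there are linear losses with $|g_t|\leq1$ and $|g_1|=1$ such that
\[
R_T\geq c\sqrt{T\kappa}\;\sigma_p(g_{1:T}).
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) If $d=1$ and $\epsilon=0$, discard the rounds before the first non-zero gradient. Fix a coordinate and put $\Lambda=\sqrt\theta\,k^{1/q}$. We have $\lVert g_{1:T}\rVert_{q,k}\leq k^{1/q-1/\max\{p,q\}}\lVert g_{1:T}\rVert_p$, so Lemma \ref{law} gives
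\[
h_T\leq\sqrt\epsilon+C\Lambda\kappa\,\sigma_p(g_{1:T}).
\]
Pad $g_{1:t}$ with zeros to length $T$. The $q$-th power mean of the $k$ largest magnitudes is at least the quadratic mean of all $T$ of them. Thus $h_t\geq c\Lambda\lVert g_{1:t}\rVert_2/\sqrt T$, and
\[
\sum_t\frac{g_t^2}{h_t}\leq\frac{\sqrt T}{c\Lambda}\sum_{t:\,g_t\neq0}\frac{g_t^2}{\lVert g_{1:t}\rVert_2}\leq\frac{2\sqrt T}{c\Lambda}\lVert g_{1:T}\rVert_2\leq\frac{2T}{c\Lambda}\sigma_p(g_{1:T}).
\]
Substituting both bounds in Lemma \ref{template} proves (a).

(b) Uniform signs give $\E R_T=\E|\sum_tg_t|\geq\sqrt{T/3}$ by (F3). We may therefore assume that $\kappa$ exceeds a large constant depending on $q$. Let $j=1$ if $p\leq q$, and $j=k$ otherwise. Put
\[
\sigma=(j/T)^{1/p},\qquad\ell=\lceil T/\kappa\rceil,\qquad\rho=\sigma\sqrt{T\kappa}/\ell.
\]
Then $\kappa\sigma=(j/k)^{1/q}\leq1$. It follows that $j\leq T/\kappa$ and $\rho\leq\kappa\sigma\sqrt{\kappa/T}\leq1$. Since $\kappa\leq T^{1/p}$, and $3/2-1/p\leq p/2$ for $p\geq2$, we also have
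\begin{equation}\label{budget}
\ell\rho^p\leq\sigma^pT^{1-p/2}\kappa^{3p/2-1}\leq\sigma^pT.
\end{equation}
By Lemma \ref{law}, there is a constant $B\geq1$, depending only on $q$, such that every sequence beginning with $j$ entries of magnitude one satisfies
\begin{equation}\label{slow}
\frac{\alpha_t}{h_t}\leq\frac{B}{\kappa\sigma}\,\eta_t\qquad(j\leq t\leq T).
\end{equation}
Indeed, its $\sqrt{\tv_t}$ is at least $(j/k)^{1/q}/B$ times that of a sign sequence. This factor is at most one, so the comparison survives the addition of $\epsilon$.

Call a set $W$ of $\ell$ consecutive rounds in $(j,T]$ a window. Let $t_W$ be its last round, and put $V_W=\sum_{s\in W}K(t_W,s)^2$.

\textit{Case 1: some window has $V_W\leq1/(4B^2)$.} Let $g_1,\dots,g_j$ and $\omega$ be independent uniform signs. Set $g_t=\omega\rho$ on $W$, and $g_t=0$ in the remaining rounds. By \eqref{budget}, $\sigma_p(g_{1:T})\leq2\sigma$. For a fixed prefix, the two runs $x^\pm$ with $\omega=\pm1$ have the same denominators. The projection is non-expansive, so \eqref{slow} and the Cauchy--Schwarz inequality give, for $t\in W$,
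\[
|x_t^+-x_t^-|\leq\frac{2\rho B}{\kappa\sigma}\sum_{s\in W}K(t_W,s)\leq\frac{2B}{\sqrt\ell}\sqrt{\ell V_W}\leq1.
\]
Compare with the point $-\omega$. The prefix contributes zero in expectation, and hence
\[
\E R_T\geq\rho\sum_{t\in W}\E\Big(1+\frac{x_t^+-x_t^-}{2}\Big)\geq\frac{\rho\ell}2=\frac\sigma2\sqrt{T\kappa}.
\]
Some realization therefore satisfies (b).

\textit{Case 2: every window has $V_W>1/(4B^2)$.} Put $L=\lceil64B^2\rceil\ell\leq CT/\kappa$. Since $\kappa$ is large, $j+L\leq T/2$. For $t>T/2$, the rounds $t-L,\dots,t-1$ split into $\lceil64B^2\rceil$ windows. As $K(t,s)$ is non-decreasing in $t$, the hypothesis of Lemma \ref{dense} holds. We obtain a sign sequence, for which $\sigma_p(g_{1:T})=1$, with $R_T\geq c\sqrt{T\kappa}$.
\end{proof}

Let $\mathcal R_p(T,\beta_2)=\inf\sup R_T/\sigma_p(g_{1:T})$ on $[-1,1]$. Here the infimum is over $x_1$, $\epsilon$ and both schedules, and the supremum is over convex losses with $|g_t|\leq1$ and $g_{1:T}\neq0$.

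\begin{cor}\label{rates}
Up to constants depending only on $q$,
\[
\mathcal R_p(T,\beta_2)\asymp\sqrt{T\kappa}\qquad\text{and}\qquad\inf_{\beta_2}\mathcal R_p(T,\beta_2)\asymp T^{\frac12+\frac12(\frac1p-\frac1q)_+}.
\]
Thus the order $\sqrt T$ is attainable if and only if $p\geq q$. For C-Adam, the best worst-case value of $R_T/\lVert g_{1:T}\rVert_2$ has order $\max\{T^{1/8},((1-\beta_2)T)^{1/4}\}$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main}, with $\beta_1=\epsilon=0$ in part (a). The value of $\kappa$ is smallest when $k=T$, which holds for $\theta\leq T^{-2/q}$. For $p=2$ and $q=4$, we have $\lVert g_{1:T}\rVert_2=\sqrt T\sigma_2(g_{1:T})$ and $\sqrt\kappa=T^{1/4}k^{-1/8}$.
\end{proof}

\begin{rem}\label{ams}
In this family, only the hard maximum $q=2$ can be tuned to match AdaGrad. The original AMSGrad of \cite{reddi} can be too, by the observation in \cite{defossez}. With $\beta_2=1-1/T$, its second moment lies between $\lVert g_{1:t}\rVert_2^2/(eT)$ and $\lVert g_{1:t}\rVert_2^2/T$. For $d=1$, $\epsilon=0$ and $\alpha=D/\sqrt T$, Lemma \ref{template} then gives $R_T\leq4D\lVert g_{1:T}\rVert_2/(1-\beta_1)$.

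The line of sight does help when $\beta_2$ is prescribed and $p\geq4$. In that case $\kappa\asymp(1+\theta^2T)^{1/p}$ for C-Adam, against $(1+\theta T)^{1/p}$ for $q=2$.
\end{rem}

\begin{rem}
The variant C-Adam\_V2 of \cite[Remark 4.1]{cadam} places a floor $\epsilon_0$ inside the maximum. Theorem \ref{main}(b) holds for it with the gradient bound $1$ replaced by any positive $M\geq\sqrt{\epsilon_0/\theta}$. To see this, take the sequence given by the theorem for $\epsilon/M^2$ and multiply it by $M$. Then $\tv_1=\theta M^2\geq\epsilon_0$, so the floor is never active.
\end{rem}

\section{Stochastic Examples for C-Adam}\label{stoch}
C-Adam is intended for noisy data, so we now show that the loss does not require a changing objective. Let $q=4$, $\Omega=[-1,1]$ and $F(x)=\nu x$. A \emph{$(p,\sigma)$-problem} consists of such an $F$ and gradients adapted to a filtration $(\mathcal G_t)$ with
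\[
\E[g_t\mid\mathcal G_{t-1}]=\nu,\qquad\E[|g_t|^p\mid\mathcal G_{t-1}]\leq\sigma^p.
\]
The error of the averaged iterate is $\mathcal E_T=\E F(\frac1T\sum_{t=1}^Tx_t)-\min_\Omega F$. We have $T\mathcal E_T\leq\E R_T$ and $\E\sigma_p(g_{1:T})\leq\sigma$. For $2\leq p\leq4$, Theorem \ref{main}(a) with $\beta_1=\epsilon=0$ and $\theta=T^{-1/2}$ therefore gives
\begin{equation}\label{stochupper}
\mathcal E_T\leq C\sigma\,T^{-\frac58+\frac1{2p}}.
\end{equation}
In the same way, Remark \ref{ams} gives $\mathcal E_T\leq C\sigma T^{-1/2}$ for AMSGrad. Neither tuning uses $\sigma$.

For the lower bounds, we assume throughout this section that $\sigma>0$ and
\begin{equation}\label{assume}
\beta_{1t}\leq\beta_1<1,\qquad\epsilon\leq\frac{\theta\gamma^2\sigma^2}{9T},\qquad\text{where }\gamma=\frac{1-\beta_1}2.
\end{equation}
The second condition holds for all large $\sigma$, so it is no restriction when the inputs are chosen without knowing the scale. Some such condition is needed, because a very large $\epsilon$ turns C-Adam into stochastic gradient descent, which can be tuned to a known $\sigma$.

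Multiplying the gradients by $M$ and $\epsilon$ by $M^2$ does not change the iterates. Unless stated otherwise, we rescale so that $\sigma=3/\gamma$ and $\epsilon\leq\theta/T$. The last step does not affect $\mathcal E_T$, so we set $\alpha_T=0$. Define
\[
a_t=\frac{\alpha_t}{2\sqrt\theta\,\min\{t,k\}^{1/4}},\qquad b_t=\min\{a_t,1\},\qquad G_t=\max_{s\leq t}|g_s|.
\]
Lemma \ref{law} gives $\theta G_t^2/4\leq\tv_t\leq\theta G_t^2\sqrt{3\min\{t,k\}}$. Hence, when $G_t>0$,
\begin{equation}\label{steps}
\frac{a_t}{\max\{G_t,T^{-1/2}\}}\leq\frac{\alpha_t}{h_t}\leq\frac{4T^{1/4}a_t}{G_t}.
\end{equation}

\subsection{Dense Noise}
The first example penalizes large steps.

\begin{lem}\label{noise}
Let $g_t=\gamma+\xi_t$, where the $\xi_t$ are independent uniform signs. Then $\mathcal E_T\geq\frac{\gamma^2}{8T}\sum_tb_t$.
\end{lem}
\begin{proof}
The contribution of $\xi_1,\dots,\xi_{t-1}$ to $m_t$ is symmetric and independent of $\xi_t$. With probability at least $1/4$ it is non-positive and $\xi_t=-1$. In that event $m_t\leq\gamma-(1-\beta_{1t})\leq-\gamma$. Since $G_t\leq2$, \eqref{steps} gives $1+x_{t+1}\geq\gamma b_t/2$. Multiply by the slope $\gamma$, take expectations and sum over $t<T$.
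\end{proof}

\subsection{Rare Large Gradients}
The second example penalizes all remaining schedules, and shows that \eqref{stochupper} is sharp.

\begin{thm}\label{stochmain}
For each $\beta_1<1$ there are $c>0$ and $T_0$ with the following property. Let $2\leq p\leq4$ and $T\geq T_0$. For any inputs of C-Adam and any $\sigma$ satisfying \eqref{assume}, some $(p,\sigma)$-problem has
\[
\mathcal E_T\geq c\,\sigma\,T^{-\frac58+\frac1{2p}}.
\]
In particular, the best rate under \eqref{assume} for $p=2$ is $\Theta(\sigma T^{-3/8})$.
\end{thm}
\begin{proof}
Put $\mu=T^{-5/8+1/(2p)}\in[T^{-1/2},T^{-3/8}]$ and $\delta=1/128$. If $\sum_tb_t\geq\delta\mu T/2$, Lemma \ref{noise} applies. Assume the contrary. As in the rising sun lemma, choose $\tau\in\{0,\dots,T\}$ to maximize $\sum_{t\leq\tau}(b_t-\delta\mu)$. The maximum is non-negative, so $\tau<T/2$. By maximality,
\begin{equation}\label{sun}
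\sum_{\tau-n<t\leq\tau}b_t\geq\delta\mu n\quad(n\leq\tau),\qquad\sum_{\tau<t\leq\tau+n}b_t\leq\delta\mu n\quad(n\leq T-\tau).
\end{equation}
We construct two problems, with slopes $\pm\mu$, whose runs meet at time $\tau+1$ and then remain close.

\textit{Step 1: two reference sequences.} We define $r_t^\pm=s_t\pm w_t$, where at most one of $s_t,w_t$ is non-zero. The two sequences then have the same denominators. Their momenta differ by $2\bar w_t$, where $\bar w_0=0$ and $\bar w_t=\beta_{1t}\bar w_{t-1}+(1-\beta_{1t})w_t$. A \emph{reset} is the choice $w_t=-\beta_{1t}\bar w_{t-1}/(1-\beta_{1t})$, which makes $\bar w_t=0$. Let $L=\lceil1/(\delta\gamma^2\mu)\rceil$, and treat the rounds $1,\dots,T$ as follows.
\begin{enumerate}[(i)]
\item For $t<\tau-L$, set $w_t=\mu$.
\item For $t=\tau-L$, reset.
\item For $\tau-L<t\leq\tau$, set $s_t=\mu$.
\item For $t>\tau$ with $a_t>1$, reset.
\item Let $t_1<t_2<\cdots$ be the other rounds after $\tau$. Set $s_{t_1}=1$. Independently for each $i\geq2$, with probability $1/i$ let $s_{t_i}$ be $i^{1/p}$ times a uniform sign, and otherwise set $w_{t_i}=\mu i/(i-1)$.
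\end{enumerate}
By induction $0\leq\bar w_t\leq2\mu$, so every reset has $|w_t|\leq\mu/\gamma$.

\textit{Step 2: the reference runs remain close.} Denote these runs by $x^\pm$. If $\tau\leq L$, they coincide up to time $\tau+1$. Otherwise, in each round of type (iii), both have $m_t\geq2\gamma\mu$ and $G_t\leq\mu/\gamma$. By \eqref{steps} and \eqref{sun}, their downward steps in these rounds add up to at least $2\gamma^2\delta\mu L\geq2$, so both reach $-1$. In either case $x_{\tau+1}^+=x_{\tau+1}^-$.

A round of type (iv) cannot increase the distance between the runs, since their momenta agree. By \eqref{sun}, at most half of the first $n$ rounds after $\tau$ are of type (iv). Hence $t_n\leq\tau+2n$, and $\sum_{i\leq n}a_{t_i}\leq2\delta\mu n$. Summation by parts gives
\[
\sum_ia_{t_i}i^{-1/p}\leq2\delta\mu\sum_{i\leq T}i^{-1/p}\leq4\delta\mu T^{1-1/p}.
\]
Let $J_i$ be the largest $l\leq i$ with $s_{t_l}\neq0$. It is uniform on $\{1,\dots,i\}$, so $\E[1/G_{t_i}]\leq\E J_i^{-1/p}\leq2i^{-1/p}$. The momenta differ by at most $4\mu$. By \eqref{steps}, for all $t>\tau$,
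\begin{equation}\label{close}
\E|x_t^+-x_t^-|\leq32\mu T^{1/4}\sum_ia_{t_i}i^{-1/p}\leq128\,\delta\mu^2T^{5/4-1/p}=1.
\end{equation}

\textit{Step 3: making the gradients unbiased.} In the rounds of type (i), and in the rounds $t_i$ with $i\geq2$, set $g_t^\pm=r_t^\pm$. The conditional mean is $\pm\mu$, and the conditional $L^p$-norm is at most $3$. In every other round, $r_t^\pm$ is determined by the past. There we toss an independent coin and set
\[
g_t^\pm=\begin{cases}r_t^\pm&\text{with probability }1-\pi_t,\\ \big(\pm\mu-(1-\pi_t)r_t^\pm\big)/\pi_t&\text{with probability }\pi_t,\end{cases}
\]
where $\pi_{t_1}=1/2$, and $\pi_t=\mu^{p/(p-1)}$ in the rounds of types (ii)--(iv). The conditional mean is again $\pm\mu$. The conditional $L^p$-norm is at most $|r_t^\pm|+\pi_t^{1/p-1}(\mu+|r_t^\pm|)\leq3/\gamma$. We thus have two $(p,\sigma)$-problems.

The probability of a replacement in some round of types (ii)--(iv) is at most
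\[
(L+1)\mu^{p/(p-1)}+\delta T\mu^{(2p-1)/(p-1)}.
\]
The first term tends to zero uniformly in $p$, because $p/(p-1)\geq4/3$. The second is at most $\delta$, because $(5p-4)(2p-1)-8p(p-1)=2p^2-5p+4>0$. For $T\geq T_0$, the event that there is no replacement at all therefore has probability at least $1/4$. This event is independent of the reference sequences, and on it the actual runs are the reference runs. Excess losses are non-negative, so \eqref{close} gives
\[
\mathcal E_T^++\mathcal E_T^-\geq\frac{\mu}{4T}\sum_{t>\tau}\E\big[(1+x_t^+)+(1-x_t^-)\big]\geq\frac\mu8.
\]
One of the two problems has error at least $\mu/16=\gamma\sigma\mu/48$.
\end{proof}

\subsection{Sparse Independent Gradients}
The noise in Theorem \ref{stochmain} changes with time. For non-increasing steps, a polynomial separation from AMSGrad holds with i.i.d.\ gradients as well.

\begin{thm}\label{iid}
Assume \eqref{assume}, and let $\alpha_t$ be non-increasing. For every $T$, some $(2,\sigma)$-problem with i.i.d.\ gradients has $\mathcal E_T\geq c\,\sigma T^{-2/5}$, where $c>0$ depends only on $\beta_1$.
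\end{thm}
\begin{proof}
Put $\mu=T^{-2/5}$, and let $\delta>0$ be a small absolute constant. If $\sum_tb_t\geq\delta\mu T$, apply Lemma \ref{noise}. Otherwise, since $a_t$ is non-increasing, the rounds with $a_t>1$ form an initial segment of length at most $\delta\mu T$.

The rest of the argument holds for every $\epsilon$, so we rescale to $\sigma=\mu$. By reflection, assume $x_1\geq0$. Let $g_t=1$ with probability $\mu^2$, and $g_t=0$ otherwise. The initial segment contains a non-zero gradient with probability at most $\delta\mu^3T\leq\delta$.

Put $N_t=g_1+\dots+g_t$. When $N_t>0$, Lemma \ref{law} and the inequality $\min\{t,k\}/\min\{N_t,k\}\leq t/N_t$ give $\alpha_t/h_t\leq Ca_t(t/N_t)^{1/4}$. By exchangeability, $\E[m_t\mid N_t]\leq N_t/t$. The expected length of step $t$ is therefore at most
\[
Ca_t\,\E\big[(N_t/t)^{3/4}\big]\leq Ca_t\mu^{3/2}.
\]
After the initial segment, these bounds add up to at most $C\delta\mu^{5/2}T=C\delta$. Choose $\delta$ with $\delta+2C\delta\leq1/2$. By Markov's inequality, with probability at least $1/2$ all iterates are at least $-1/2$. Hence $\mathcal E_T\geq\mu^2/4=\sigma T^{-2/5}/4$.
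\end{proof}

\section{Conclusion}\label{conclusion}
The line-of-sight update changes the norm in which gradients are measured, from $\ell_2$ to $\ell_4$. For schedules fixed in advance and a constant $\beta_2$, we have found the best regret of C-Adam on an interval, up to absolute constants, for every horizon, every $\beta_2$ and every finite moment $p\geq2$. With four moments it can be tuned to be optimal. With two it loses a factor $T^{1/8}$ that tuned AMSGrad avoids. For momentum bounded away from one and gradients of unknown scale, the averaged iterate loses the same factor under martingale-difference noise.

Our upper bounds use the horizon, and our lower bounds do not treat data-dependent schedules or a time-varying $\beta_2$. For i.i.d.\ gradients with finite variance and non-increasing steps, we have only placed the best rate between $T^{-2/5}$ and $T^{-3/8}$. The exact exponent in that case remains open.

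\end{document}
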